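# The Convergence Rate of Gaussian Sketched Motzkin's Method on Coherent Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian sketched Motzkin method draws $s$ random combinations of the equations of a linear system and projects onto the most violated one. Rebrova and Needell, who introduced it, stated an acceleration by the factor $\log s$ and observed that it works especially well on matrices with almost collinear rows. We determine its almost sure convergence rate on such matrices. On their coherent model the gain from the sketch size has exact order $\sqrt{\log s}/\log\log s$, for all $s$ up to exponential in the number of unknowns. This is less than the stated acceleration, but more, by an unbounded factor, than any worst-case one-step estimate can give. The lower bound holds for a large class of matrices with one dominant singular value. For strongly coherent matrices we also find the sharp constant for every sketch size.

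## 1. Introduction

Consider a consistent system of linear equations
$$Ax=b,\tag{1.1}$$
where $A$ is an $m\times n$ matrix of rank $n\ge2$. Let $x_*$ be the solution, and let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A^TA$.

The Kaczmarz method projects the current approximation onto one equation at a time. Strohmer and Vershynin [14] showed that, with a suitable random choice of equation, each step removes on average a fraction at least $\lambda_n/\|A\|_F^2$ of the squared error. Motzkin's method [1, 9] chooses the most violated equation instead. In the sketch-and-project framework of Gower and Richtárik [5], the equations are first replaced by random linear combinations.

Rebrova and Needell [12] joined the last two ideas in the Gaussian sketched Motzkin method (GSM), which applies Motzkin's rule to $s$ Gaussian combinations. Their Theorem 2.1 states that, for an absolute constant $c>0$,
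$$\mathbb E\|x_k-x_*\|^2\le\Big(1-c\,\frac{\lambda_n\log s}{\|A\|_F^2}\Big)^k\|x_0-x_*\|^2.\tag{1.2}$$
In their experiments, the benefit of Gaussian sketching appears on a coherent matrix with i.i.d. $\mathrm{Unif}[0.8,1]$ entries. We ask how fast GSM really converges on coherent matrices, and how much of that speed is due to the sketch size.

The analyses of greedy selection in [4, 6, 7, 12] estimate the progress of a single step. So does the sharp theory of Gaussian sketches without selection, due to Dereziński and Rebrova [3]. Their estimate recovers $\lambda_n/\|A\|_F^2$ for one sketched equation, and it improves greatly for projections onto a whole block, which is a different method from GSM. For $n=2$ and no selection, a square-root dependence on $\lambda_2/\lambda_1$ was found in [5]. On coherent matrices, the worst-case one-step progress of GSM stays bounded as $s$ grows (Remark 2.2), so we study its stationary behavior instead.

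Our starting point is that a GSM step with large $s$ is a perturbed step of a steepest descent method. Akaike [2] showed that steepest descent settles into a zigzag between two directions, and Pronzato, Wynn and Zhigljavsky [10] extended this to a family of gradient methods. The speed depends on the angle of the zigzag, and zigzags close to the eigenvectors are fast; see also Yu [15]. Raydan and Svaiter [11] observed that random step lengths help by breaking the zigzag.

In GSM, the angle of the zigzag performs a random walk with steps of order $(\log s)^{-1/2}$. Almost all progress is made when the residual is nearly orthogonal to the leading singular vector, and this produces the factor $\sqrt{\log s}$. The most productive steps also throw the angle away from that position, by a heavy-tailed distance. This costs the factor $\log\log s$.

## 2. Convergence rate of the method

### 2.1. Gaussian sketched Motzkin (GSM)

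At each step, draw a fresh $m\times s$ matrix with i.i.d. $N(0,1)$ entries. Let $S_i$ be its column that maximizes $|\langle S_i,Ax_k-b\rangle|$, and set
$$x_{k+1}=x_k-\frac{\langle S_i,Ax_k-b\rangle}{\|A^TS_i\|^2}\,A^TS_i .$$
The *rate* of the method is
$$\gamma(A,s)=-\lim_{k\to\infty}\frac1k\log\|x_k-x_*\|^2 .\tag{2.1}$$
By Proposition 2.5 below, this limit exists almost surely and is the same constant for every $x_0\ne x_*$.

We use the parameters
$$\tau=\frac{\lambda_2+\dots+\lambda_n}{\lambda_1},\qquad d=\frac{\lambda_2^2+\dots+\lambda_n^2}{\lambda_2^2},\qquad L=1+\log s .$$
Thus $1+\tau$ is the stable rank of $A$, and $\tau$ is small when the rows are almost collinear. The number $d$ is an effective dimension of the rest of the spectrum.

### 2.2. Matrices with a dominant singular value

**Theorem 2.1.** *For every $K\ge1$ there are $c,C,d_0>0$ with the following property. If $\tau\le K$ and $d\ge\max(d_0,L)$, then*
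$$c\,\frac{\lambda_n}{\lambda_1}\,\frac{\sqrt{L/\tau}}{1+\tau\log L}\ \le\ \gamma(A,s)\ \le\ C\,\frac{\lambda_2}{\lambda_1}\,\frac{\sqrt{L/\tau}}{1+\tau\log L}.$$

The two bounds match when $\lambda_2/\lambda_n$ is bounded, as it is in the coherent model (Section 3).

**Remark 2.2.** Under the same hypotheses, there is a point at which one step removes on average only a fraction $O(\lambda_n/(\lambda_1\sqrt\tau))$ of the squared error, whatever $s$ is. We verify this after the proof of the theorem. So the lower bound exceeds every worst-case one-step bound by a factor of order at least $\sqrt L/(1+\tau\log L)$.

**Remark 2.3.** By the Borel–Cantelli lemma, (1.2) would imply $\gamma\ge c\lambda_n\log s/\|A\|_F^2$. For fixed $\tau$, bounded $\lambda_2/\lambda_n$ and large $s$, this contradicts the upper bound. Hence (1.2) does not hold as stated, even for $s\le n$. Its proof evaluates $\mathbb E\|A^TS_i\|^2$ as if the selected index were independent of the sketch.

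### 2.3. Strongly coherent matrices

Let $g_0,\dots,g_s$ be independent standard normal variables, and put
$$\bar R_s=\mathbb E\Big(g_0^2+\max_{1\le i\le s}g_i^2\Big)^{1/2}.$$
Then $\bar R_1=\sqrt{\pi/2}$, and $\bar R_s\sim\sqrt{2\log s}$ as $s\to\infty$. Let $\lambda_*$ be the root in $(0,2\lambda_n)$ of
$$\sum_{j\ge2}\frac{\lambda_j^2}{2\lambda_j-\lambda_*}=2\sum_{j\ge2}\lambda_j .\tag{2.2}$$
Termwise comparison gives $\frac32\lambda_n\le\lambda_*<2\lambda_n$.

**Theorem 2.4.** *Consider a sequence of pairs $(A,s)$ with $\tau\to0$, $L/n\to0$ and $\lambda_2/\lambda_n$ bounded. Suppose that for each $\nu>0$, the proportion of eigenvalues below $(1+\nu)\lambda_n$ stays bounded away from zero. Then*
$$\gamma(A,s)=(1+o(1))\,\frac{\lambda_*}{\lambda_1}\cdot\frac{\bar R_s}{\sqrt\tau\,\big(1+\frac\tau2\log L\big)} .$$

Here $s$ may be fixed or may grow, and no relation between $s$ and $\tau$ is required.

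### 2.4. Proof of the theoretical results

Rescale so that $\lambda_1=1$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Write the residual $r=A(x-x_*)$ in the basis of left singular vectors, so that $r\in\mathbb R^n$ and $\|x-x_*\|^2=\langle\Lambda^{-1}r,r\rangle$. Put $u=r/\|r\|$. A prime on a state variable refers to the next step.

Only the projections of the sketch columns onto the range of $A$ matter, and the selection depends only on their components along $u$. Up to sign, the selected column is therefore
$$G=Mu+(\text{a standard normal vector in }u^\perp).$$
Here $M$ is the largest of $s$ absolute values of independent standard normal variables, and it is independent of the second term. With $Q=\langle\Lambda G,G\rangle$,
$$r'=\|r\|\Big(u-\frac MQ\Lambda G\Big),\qquad \|x'-x_*\|^2=\|x-x_*\|^2-\frac{M^2\|r\|^2}{Q}.\tag{2.3}$$

**Proposition 2.5.** *The lines spanned by $x_k-x_*$ form a uniformly ergodic Markov chain, whose stationary law has a density. The limit (2.1) exists almost surely and equals the stationary mean of $\ell=\log(\|x-x_*\|^2/\|x'-x_*\|^2)$.*

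*Proof.* With a random sign attached, $G$ has density $y\mapsto s\,\mathbb P(|g_0|\le|\langle y,u\rangle|)^{s-1}$ with respect to the standard Gaussian measure. So the line of $A^TS_i$ has a bounded density, positive almost everywhere and jointly continuous in the line and the state.

The new error line is obtained from this line by a quarter turn in the plane that it spans with $x-x_*$. Off a null set, this map is a smooth involution depending smoothly on the state. Hence the transition laws have densities that are positive almost everywhere. By Scheffé's lemma they are continuous in total variation. By compactness, their pairwise total variation distances are bounded away from $1$, which gives uniform ergodicity.

Finally, $\ell=-\log\sin^2\angle(A^TS_i,x-x_*)$ has a bounded conditional second moment. The claim follows from the strong laws for martingale differences and for bounded functions of a uniformly ergodic chain [8]. ∎

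From now on we assume the hypotheses of Theorem 2.1. The symbols $\mathbb E,\mathbb P$ refer to the stationary chain, and $\mathbb E_u,\mathbb P_u$ are conditional on the current state. Implied constants depend only on $K$ unless stated otherwise. Put $\varepsilon=(2L)^{-1/2}$, so that
$$\lambda_2\le\tau/d\le2\tau\varepsilon^2.$$
We use the standard fact that $\varepsilon M$ and $(\varepsilon M)^{-1}$ tend to $1$ in every $L^p$ as $s\to\infty$. The standard normal density is denoted by $\varphi$.

**Coordinates.** Up to sign, $u=\sin\theta\,e_1+\cos\theta\,z$, where $\theta\in[0,\pi/2]$ and $z\perp e_1$ is a unit vector. Set $t=\tan\theta$, and for any angle $\psi$ let
$$p_\psi=\sin\psi\,e_1+\cos\psi\,z,\qquad q_\psi=\cos\psi\,e_1-\sin\psi\,z .$$
Then $G=Mp_\theta+gq_\theta+\xi$, where $g\sim N(0,1)$, the vector $\xi$ is standard normal in $\{e_1,z\}^\perp$, and $M,g,\xi$ are independent given $u$. Equivalently,
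$$G=Rp_\psi+\xi,\qquad R=\sqrt{M^2+g^2},\qquad \psi=\theta+\chi,\qquad\chi=\arctan(g/M).$$
Put
$$G_1=R\sin\psi,\quad G_z=R\cos\psi,\quad Y=\Lambda(G_zz+\xi),\quad \kappa=\langle Y,G_zz+\xi\rangle .$$
Thus $Q=G_1^2+\kappa$ and $\|Y\|^2\le\lambda_2\kappa$. Let $\tilde r$ be the part of $r$ orthogonal to $e_1$. Since $M=G_1\sin\theta+G_z\cos\theta$, formula (2.3) becomes
$$\frac{r_1'}{\|\tilde r\|}=\frac{\kappa t-G_1G_z}{Q},\qquad \frac{\tilde r'}{\|\tilde r\|}=z-hY,\qquad h=\frac{G_1t+G_z}{Q}.\tag{2.4}$$
Finally, let
$$U=\frac1{\sin^2\angle(z,Y)},\qquad V=1+\varepsilon R,\qquad w=\frac{\varepsilon}{\theta+\varepsilon},\qquad J=\frac{\mathbb Ew^2}{\varepsilon^2\sqrt\tau}.$$
Note that $\|z-hY\|^2\ge1/U$.

**Proposition 2.6.** *If $d_0$ is large enough, the following hold.*

(a) *For each fixed $p\ge0$, the measure $\mathbb E_u[V^p;\,G_1\in\cdot\,]$ has density $O_p(w^4)$ on $[-1,1]$. Moreover, $\mathbb E_u[V^p/(G_1^2+y^2)]\lesssim_p w^2/y$ for $0<y\lesssim1$.*

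(b) *Given $u,M,g$, the $L^{20}$ norms of $\kappa/\tau$ and $\tau/\kappa$ are $O(V^2)$. That of $U-1$ is $O((1+R^2)/d)=O(V^2)$.*

(c) *$\mathbb Et^2\lesssim J$.*

*Proof.* (a) For bounded $s$ we have $w\asymp1$, and the density of $G$ is at most $2s$ times the Gaussian density. This gives both claims. Now let $s$ be large. From $G_1=M\sin\theta+g\cos\theta$ we get
$$\frac1{(1+|G_1|)(1+|g|)}\le\frac1{1+M\sin\theta}\lesssim w\Big(1+\frac1{\varepsilon M}\Big).$$
Hence $\mathbb E_u[V^p/(1+G_1^2)]\lesssim w^2$. For $\theta\le\pi/4$, the same inequality gives the density bound if we condition on $M$ and use the decay of $\varphi(g)$.

For $\theta>\pi/4$, condition on $g$ instead. If $|G_1|\le1$, then $M\le2+|g|$. The density of $M$ at $y$ is $2s\varphi(y)(1-P_y)^{s-1}$, where $P_y=\mathbb P(|g|>y)$. It is always $O(1+y)$, because $\varphi(y)\lesssim(1+y)P_y$, and it is $O(\varepsilon^4)$ for $y\le1/(2\varepsilon)$. So it is $O(\varepsilon^4(1+y)^5)$ everywhere, and integration in $g$ gives the density bound $O(\varepsilon^4)=O(w^4)$.

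The second claim follows by splitting at $|G_1|=1$.

(b) Suppose a nonnegative Gaussian quadratic form has mean $1$ and eigenvalues at most $2/d$. Its Laplace transform at $y\ge0$ is then at most $(1+4y/d)^{-d/4}$. So its negative moments of any fixed order are bounded for large $d$.

Projecting $\Lambda^{1/2}(G_zz+\xi)$ orthogonally to $\Lambda^{1/2}z$ bounds $\kappa$ below by a form in $\xi$ with mean at least $\tau-\lambda_2$ and eigenvalues at most $\lambda_2$. Projecting $Y$ orthogonally to $z$ and $\Lambda z$ bounds $\operatorname{dist}^2(Y,\mathbb Rz)$ below by a form with mean at least $(d-2)\lambda_2^2$ and eigenvalues at most $\lambda_2^2$. It remains to use $U-1=\langle Y,z\rangle^2/\operatorname{dist}^2(Y,\mathbb Rz)$ and
$$\kappa\le2\lambda_2R^2+2\langle\Lambda\xi,\xi\rangle,\qquad |\langle Y,z\rangle|\le\lambda_2(R+|\eta|),$$
where $\eta=\langle\Lambda z,\xi\rangle/\lambda_2$ is centered normal with variance at most $1$.

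We will combine (a) and (b) repeatedly in one way: bound $1/Q$ by $(1+\tau/\kappa)/(G_1^2+\tau)$, integrate in $\xi$ by Hölder's inequality, and apply (a). In particular,
$$\mathbb E_u\frac{U(R^2+\eta^2)}Q\lesssim\frac{w^2}{\varepsilon^2\sqrt\tau},\qquad \mathbb E_u\frac{U\kappa}Q\lesssim\sqrt\tau\,w^2.\tag{2.5}$$

(c) By (2.4), for every $\nu>0$,
$$t'^2\le(1+\nu)\,t^2\,U\kappa/Q+(1+\nu^{-1})\,UR^2/Q .$$
Let $t\ge1$, so that $w\asymp\varepsilon$. If $s$ exceeds a large constant, (2.5) gives $\mathbb E_u[U\kappa/Q]\le1/2$. For the remaining $s$, parts (a) and (b) show that $|G_1|\gtrsim1$ and $\kappa\lesssim1$ hold together with probability at least $1/2$. In that case
$$\mathbb E_u[U\kappa/Q]\le\mathbb E_u[U-1]+\mathbb E_u[\kappa/Q]\le C/d+1-c .$$
For $t\le1$, the first term in the bound for $t'^2$ has mean $O(1)$. Taking $d_0$ large and $\nu$ small, we obtain in all cases
$$\mathbb E_ut'^2\le(1-c)t^2+Cw^2/(\varepsilon^2\sqrt\tau).$$
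Iteration and Fatou's lemma show that $\mathbb Et^2<\infty$. Averaging the inequality then gives (c). ∎

Next we study the stationary law of $\theta$. We compare $\theta'$ with the angle $\theta^\circ\in[0,\pi/2]$ belonging to the vector $q_\psi$:
$$\sin\theta^\circ=|\cos\psi|,\qquad \Delta=\theta'-\theta^\circ .$$
Thus $\theta^\circ$ is $\pi/2-\theta-\chi$, reflected into $[0,\pi/2]$.

**Proposition 2.7.** *If $s$ is fixed and $\tau\to0$, the law of $\theta$ converges to the uniform law on $[0,\pi/2]$.*

*Proof.* Proposition 2.6 shows that $\tau^{1/4}t$, $\kappa/\tau$, $\|Y\|/\tau$ and $1/G_1$ are bounded in probability. By (2.4), $t'-|G_z/G_1|\to0$ in probability, so $\Delta\to0$ in probability. Attach a random sign to $\theta$ and regard it modulo $\pi$. Every limit law is invariant under adding an independent copy of $\pi/2+\chi$. Since $\chi$ has a density, such a law is uniform. ∎

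For large $s$ we need information at the scale $\varepsilon$. Define
$$\rho=\rho(\theta)=\theta\Big(\frac\pi2-\theta\Big)+\varepsilon,\qquad\omega=\frac\varepsilon\rho,\qquad I_j=\mathbb E\omega^j .$$
We have $\varepsilon\lesssim w\lesssim\omega\le1$.

**Proposition 2.8.** *There are $s_0$ and $K_1$, depending only on $K$, such that for $s\ge s_0$,*
$$\mathbb P(\theta\le K_1\varepsilon)\asymp I_2\asymp\frac{\varepsilon}{1+\tau\log(1/\varepsilon)} .$$

*Proof.* We first estimate $\Delta$. We then use that $\log\rho(\theta)$ and $\rho(\theta)$ have increments of mean zero.

*Step 1: a general bound.* Let $\mathcal G$ be the event
$$|\varepsilon M-1|\le\tfrac12,\qquad |g|\le\varepsilon^{-1/2},\qquad|\langle\Lambda\xi,\xi\rangle-\tau|\le\tfrac\tau4,\qquad|\langle\Lambda z,\xi\rangle|\le\tau\varepsilon^{3/2}.$$
Normal tail bounds and Bernstein's inequality give $\mathbb P_u(\mathcal G^c)\lesssim\varepsilon^{10}$. On $\mathcal G$,
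$$R\asymp1/\varepsilon,\qquad|\chi|\le2\varepsilon|g|,\qquad\kappa\lesssim\tau,\qquad\|Y\|\lesssim\tau\varepsilon .$$
Also, $X=\langle Y,\xi\rangle$ lies in $[\tau/2,2\tau]$ on $\mathcal G$, and
$$\mathbb E_u[|X-\tau|;\mathcal G]\lesssim\sqrt{\lambda_2\tau}+\lambda_2/\varepsilon\lesssim\tau\varepsilon.$$

The new residual is parallel to
$$N=M\Lambda G-Qu=R^2\sin\psi\cos\theta\;q_\psi+(MY-\kappa u).\tag{2.6}$$
The last bracket has norm $O(\tau)$ on $\mathcal G$. Since $|\Delta|$ is at most the angle between the lines of $N$ and $q_\psi$,
$$|\Delta|\lesssim\min\Big(1,\frac{\tau\varepsilon^2}{|\sin\psi|\cos\theta}\Big)\quad\text{on }\mathcal G.\tag{2.7}$$
From $\langle N,G\rangle=0$ we also get the identity
$$\langle N,p_\psi\rangle=-X\cos\chi.\tag{2.8}$$

For a small constant $c_1$, split $\mathcal G$ into a regular and a singular part:
$$\mathcal R=\mathcal G\cap\{\varepsilon(1+|g|)\le c_1\rho\},\qquad\mathcal S=\mathcal G\setminus\mathcal R .$$
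Then $\mathbb P_u(\mathcal R^c)\lesssim\omega^{10}$.

*Step 2: regular steps.* On $\mathcal R$, both $|\chi|$ and $\varepsilon$ are small compared with $\min(\theta,\pi/2-\theta)\asymp\rho$. So $\theta^\circ=\pi/2-\psi$ and $|\Delta|\lesssim\tau\varepsilon^2/\rho$. Put $\beta(\theta)=(\sin\theta\cos\theta+\varepsilon)^{-1}\asymp1/\rho$. By (2.6),
$$\langle N,q_\psi\rangle=R^2\big(1/\beta(\theta)+O(\varepsilon(1+|g|))\big).$$
By (2.8), the projection of $N$ onto $\operatorname{span}(e_1,z)$ has angle
$$\theta^\circ-\arctan\big(X\cos\chi/\langle N,q_\psi\rangle\big).$$
Its $z$-component has size $\gtrsim\rho^2/\varepsilon^2$, while the part of $N$ outside this plane is $O(\tau)$. That part changes the tangent of the angle by a factor $1+O(\tau^2\omega^4)$, and hence changes the angle by $O(\rho\tau^2\omega^4)$. Altogether,
$$\mathbb E_u\big[\,|\Delta+\tau\beta(\theta)/R^2|\,;\mathcal R\big]\lesssim\tau\varepsilon^3/\rho^2.\tag{2.9}$$

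Let $F=\rho$ and $i=1$, or $F=\log\rho$ and $i=2$. In both cases $F(\pi/2-\theta)=F(\theta)$, and the derivatives satisfy $|\dot F|\lesssim\rho^{1-i}$ and $|\ddot F|\lesssim\rho^{-i}$. Taylor's formula and (2.9) give
$$\mathbb E_u[F(\theta')-F(\theta^\circ);\mathcal R]=\tau aH(\theta)+O(\tau\varepsilon^3\rho^{-i-1}).$$
Here $H=\beta\dot F$, and $a=\mathbb E[R^{-2};|\varepsilon M-1|\le\frac12]\lesssim\varepsilon^2$ does not depend on $u$.

The main term cancels between consecutive steps, because $H(\pi/2-\theta)=-H(\theta)$. Indeed, $H(\theta)+H(\theta')$ is $O(\varepsilon(1+|g|)\rho^{-i-1})$ on $\mathcal R$ and is always $O(\varepsilon^{-i})$. By stationarity, $2\mathbb EH(\theta)=\mathbb E[H(\theta)+H(\theta')]=O(\varepsilon^{-i}I_{i+1})$. Therefore
$$\mathbb E[F(\theta')-F(\theta^\circ);\mathcal R]=O(\tau\varepsilon^{2-i}I_{i+1}).\tag{2.10}$$

*Step 3: singular steps.* The long jumps that matter occur on
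$$\mathcal T=\mathcal G\cap\{\tau\varepsilon^2\le|\psi|\le\tau\varepsilon\}.$$
If $c_1$ is small, then $\mathcal T\subset\mathcal S$. On $\mathcal T$ we have $\theta\lesssim\sqrt\varepsilon$. We claim that
$$\mathbb E\big[\sqrt{|\Delta|/\varepsilon}\,;\mathcal S\big]\lesssim\tau^{1/4}I_2^{1/4}I_3^{3/4},\qquad\mathbb E\big[|\Delta|;\mathcal S\setminus\mathcal T\big]\lesssim\tau^{1/4}\varepsilon I_2.\tag{2.11}$$

First let $\theta\le\pi/4$, and put $y=\psi/\varepsilon$. On $\mathcal S$ we have $1+|g|\gtrsim\max(1/\omega,|y|)$. So, given $u$, the law of $y$ restricted to $\mathcal S$ has density
$$O\big(\omega^4(1+|y|)^{-2}\big).\tag{2.12}$$
By (2.7), $|\Delta|\lesssim\min(1,\tau\varepsilon/|y|)$. Integration bounds the contributions of these states to (2.11) by $O(\sqrt\tau I_4)$ and $O(\varepsilon\tau\log(2+1/\tau)I_4)$.

If $\theta>\pi/4$, then (2.7) gives $|\Delta|/\varepsilon\lesssim\tau\varepsilon t$. By Proposition 2.6(c),
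$$\mathbb E(\tau\varepsilon t)^2\lesssim\tau^{3/2}I_2.\tag{2.13}$$
Since $\mathbb P_u(\mathcal S)\lesssim\omega^4$, Hölder's inequality bounds the two contributions by $O(\tau^{3/8}I_2^{1/4}I_3^{3/4})$ and $O(\tau^{3/4}\varepsilon I_2)$. This proves (2.11).

On $\mathcal T$, formula (2.6) gives $N_1=R^2\psi(1+O(\sqrt\varepsilon))$. The rest of $N$ is $\tilde N=MY-Q\cos\theta\,z$, which has norm $O(\tau)$. By (2.8),
$$-\langle N,z\rangle\cos\psi=X\cos\chi+N_1\sin\psi\ge X\cos\chi,$$
so $\|\tilde N\|\asymp\tau$. Hence
$$\cot\theta'=\|\tilde N\|/|N_1|\asymp\tau\varepsilon/|y|\quad\text{on }\mathcal T.\tag{2.14}$$
On this event $\rho(\theta')-\rho(\theta^\circ)=\frac\pi2\cot\theta'+O(\cot^2\theta'+\tau\varepsilon)$. With (2.12), this yields
$$\mathbb E[\rho(\theta')-\rho(\theta^\circ);\mathcal T]=\frac\pi2D+O(\tau\varepsilon I_2),\qquad D=\mathbb E[\cot\theta';\mathcal T].\tag{2.15}$$

*Step 4: the test function $\log\rho$.* Let $\zeta=\operatorname{dist}(\psi,[0,\pi/2])$. Direct computation gives
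$$\rho(\theta^\circ)-\rho(\theta)=(\pi/2-2\theta)\chi-\chi^2+\pi\zeta.\tag{2.16}$$
The variable $\chi/\varepsilon$ is symmetric, and it tends to a standard normal variable together with its moments. In particular $\mathbb E_u\zeta\lesssim\varepsilon\omega^4$ and $\mathbb E_u[|\chi|\zeta]\lesssim\varepsilon^2\omega^4$.

Let $Z$ be the quantity (2.16) divided by $\rho$. From $\log(1+Z)\le Z-Z^2/2+Z^3/3$ we get
$$\mathbb E_u\log\frac{\rho(\theta^\circ)}{\rho(\theta)}\le-\Big(\frac1\rho+\frac{(\pi/2-2\theta)^2}{2\rho^2}\Big)\mathbb E\chi^2+C\omega^3\le-c\omega^2+C\omega^3 .$$
To bound $\log\rho(\theta')-\log\rho(\theta^\circ)$, use (2.10) on $\mathcal R$. On $\mathcal S$ this difference is $O(\sqrt{|\Delta|/\varepsilon})$, so (2.11) applies. The event $\mathcal G^c$ contributes $O(\varepsilon^9)=O(I_3)$. Stationarity now gives $I_2\lesssim I_3+I_2^{1/4}I_3^{3/4}$, and so $I_2\lesssim I_3$.

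For any $K_2$ we have $I_3\le I_2/K_2+\mathbb P(\rho\le K_2\varepsilon)$. Thus $\mathbb P(\rho\le K_2\varepsilon)\gtrsim I_2$ for a large constant $K_2$. This mass lies within $O(\varepsilon)$ of $0$ or of $\pi/2$.

Suppose that at least half of it lies near $\pi/2$. By (2.13), we may restrict it to $\tau\varepsilon t\le K_3$, for a large constant $K_3$, and lose at most another half. From these states, (2.7) shows that $\theta'\lesssim\varepsilon$ on $\mathcal G\cap\{|g|\le1\}$, an event of probability at least $1/2$. So in either case there is a constant $K_1$ with
$$\mathbb P(\theta\le K_1\varepsilon)\gtrsim I_2.\tag{2.17}$$
The reverse inequality is immediate.

*Step 5: the test function $\rho$.* Stationarity, together with (2.10), (2.11), (2.15) and (2.16), gives
$$\mathbb E\chi^2=\pi\,\mathbb E\zeta+\frac\pi2D+O(\tau^{1/4}\varepsilon I_2+\varepsilon^{10}).\tag{2.18}$$
Suppose that $\theta\le K_1\varepsilon$. Then $\mathbb E_u\zeta\gtrsim\varepsilon$, and the law of $y=\psi/\varepsilon$ restricted to $\mathcal G$ has density $\gtrsim1$ on $[-\tau,\tau]$. Combining these lower bounds with (2.17), and using (2.12) and (2.14), we find
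$$\mathbb E\zeta\asymp\varepsilon I_2,\qquad D\asymp I_2\int_{\tau\varepsilon}^{\tau}\frac{\tau\varepsilon}y\,dy=\tau\varepsilon\log(1/\varepsilon)\,I_2 .$$
Finally,
$$\tau^{1/4}\le(\log(1/\varepsilon))^{-1/4}\,(1+\tau\log(1/\varepsilon)),$$
so the error in (2.18) is negligible for large $s$, uniformly in $\tau$. Since $\mathbb E\chi^2\sim\varepsilon^2$, the proposition follows. ∎

**Proposition 2.9.** *If $\tau\to0$, $s\to\infty$ and $L/d\to0$, then*
$$\mathbb E\,\varphi(\theta/\varepsilon)\sim\frac{\varepsilon}{\pi(1+\tau\log(1/\varepsilon))}.$$

*Proof.* Take the laws of $\pm\theta/\varepsilon$ and $\pm(\pi/2-\theta)/\varepsilon$, with random signs, and divide them by $I_2$. The integrals of $(1+|y|)^{-2}$ against these measures are bounded. Any subsequence therefore has a further subsequence along which they converge vaguely, say to $\mu$ and $\tilde\mu$. Integrals of continuous functions that converge locally uniformly, and are uniformly $O((1+|y|)^{-4})$, also pass to the limit.

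Let $f$ be even, Lipschitz and compactly supported. We claim that
$$\mathbb E|f(\theta'/\varepsilon)-f(\theta^\circ/\varepsilon)|=o(I_2).$$
On $\mathcal R$ the difference is $O(\tau)$, and it vanishes unless $\omega\gtrsim_f1$. On $\mathcal S$ we use (2.11), and $\mathcal G^c$ is negligible. The same estimate holds at the endpoint $\pi/2$.

Stationarity now gives $\mu=\tilde\mu*\varphi$ and $\tilde\mu=\mu*\varphi$. The measure $\mu$ is tempered, and its Fourier transform is annihilated by $1-e^{-y^2}$. So $\mu$ has an affine density. By symmetry, $\mu$ and $\tilde\mu$ both equal $\alpha$ times Lebesgue measure, and $\alpha>0$ by (2.17). It follows that
$$\mathbb E\varphi(\theta/\varepsilon)\sim\alpha I_2,\qquad\mathbb E\zeta\sim2\varepsilon\alpha I_2\int_{\mathbb R}\mathbb E(g-|y|)_+\,dy=\varepsilon\alpha I_2 .$$

On $\mathcal T$ we have $G_1^2=O(\tau^2)$ and $M\|Y\|=O(\tau\sqrt{L/d})$. Also $\kappa/\tau\to1$ and $\varepsilon R\to1$ in probability with respect to $(M,\xi)$, uniformly in $\psi$. So the ratio of the two sides of (2.14), which is bounded, tends to $1$ in the same sense. The conditional density of $\psi/\varepsilon$ on $[-\tau,\tau]$ is $\varphi(\theta/\varepsilon)+o(1)$, locally uniformly in $\theta/\varepsilon$, and (2.12) provides domination. Thus $D\sim2\tau\varepsilon\log(1/\varepsilon)\,\alpha I_2$.

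Now (2.18) reads $\varepsilon^2\sim\pi\varepsilon\alpha I_2(1+\tau\log(1/\varepsilon))$, which is the claim. ∎

**Proof of Theorem 2.1.** The function $\log(\|x-x_*\|/\|\tilde r\|)$ of the state is integrable, by Proposition 2.6(c). We may therefore compute the rate from $\tilde r$:
$$\gamma=-\mathbb E\log\|z-hY\|^2 .$$
Since $\|z-hY\|^2\ge\max(1-2h\langle Y,z\rangle,\,1/U)$ and $|h|\le t/\sqrt Q+R/Q$,
$$-\log\|z-hY\|^2\le2U|h\langle Y,z\rangle|\lesssim\lambda_2U\Big(t^2+\frac{R^2+\eta^2}Q\Big).$$
So $\gamma\lesssim\lambda_2J$, by (2.5) and Proposition 2.6. The upper bound follows from $\mathbb Ew^2\lesssim I_2$ and Proposition 2.8 when $s\ge s_0$, and from $w\le1$ when $s<s_0$.

For the lower bound, (2.3) gives $\gamma\ge\lambda_n\mathbb E[M^2/Q]$. Suppose that $\theta\le\pi/4$ and $\theta\lesssim\varepsilon$. With probability $\gtrsim1$ we have $|\varepsilon M-1|\le1/2$. Given such an $M$, the variable $G_1$ is normal with bounded mean and variance in $[1/2,1]$. So $|G_1|\le\sqrt\tau$ with probability $\gtrsim\sqrt\tau$, and on that event the mean of $Q$ over $\xi$ is $O(\tau)$. By Jensen's inequality,
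$$\mathbb E_u[M^2/Q]\gtrsim\varepsilon^{-2}\tau^{-1/2}.$$

For $s\ge s_0$, Proposition 2.8 now gives the lower bound. For $s<s_0$, Proposition 2.7 provides $\tau_1>0$ such that $\mathbb P(\theta\le\pi/4)\ge1/4$ whenever $\tau\le\tau_1$, and the same estimate applies. If $s<s_0$ and $\tau>\tau_1$, the trivial bound $\mathbb E[M^2/Q]\gtrsim1$ suffices. ∎

To verify Remark 2.2, take $u=(e_1+e_n)/\sqrt2$. Then $\|r\|^2\le2\lambda_n\|x-x_*\|^2$ and $w\asymp\varepsilon$. By (2.3) and (2.5), the expected relative decrease is $O(\lambda_n/\sqrt\tau)$.

**Proof of Theorem 2.4.** Here $d\asymp n$, so the preceding results apply. Passing to a subsequence, we may assume that $s$ is constant or that $s\to\infty$. Put $Q_0=G_1^2+\tau$ and
$$j_1(u)=\mathbb E_u\frac{G_z^2}{Q_0},\qquad j_2(u)=\mathbb E_u\frac{2\tau G_z^2}{Q_0^2}.$$

*Step 1: two integrals.* We show that
$$\mathbb E|j_1-j_2|=o(J),\qquad \mathbb Ej_1\sim\frac{\bar R_s}{\sqrt\tau(1+\frac\tau2\log L)}\asymp J.\tag{2.19}$$
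Let $f_\theta$ be the even part of the density of the measure $\mathbb E_u[(\varepsilon G_z)^2;G_1\in\cdot\,]$. Then
$$\varepsilon^2\sqrt\tau\,j_1=\int\frac{f_\theta(\sqrt\tau y)}{1+y^2}\,dy,\qquad\varepsilon^2\sqrt\tau\,j_2=\int\frac{2f_\theta(\sqrt\tau y)}{(1+y^2)^2}\,dy .$$
Both kernels have integral $\pi$. By Proposition 2.6(a), the region $|\sqrt\tau y|>1$ contributes $O(\sqrt\tau w^2)$, and $f_\theta\lesssim w^4$ on $[-1,1]$.

For fixed $s$, the density in the proof of Proposition 2.5 shows that $f_\theta(y)$ is jointly continuous. For $s\to\infty$, conditioning on $M$ gives
$$f_\theta(y)=\tfrac12\big(\varphi(y-\theta/\varepsilon)+\varphi(y+\theta/\varepsilon)\big)+o(1),$$
uniformly for bounded $y$ and $\theta/\varepsilon$. Moreover, $\mathbb E[w^4;\theta>K_4\varepsilon]\le K_4^{-2}\,\mathbb Ew^2$ for every $K_4$. In both cases, therefore, each integral equals $\pi f_\theta(0)$ up to an error whose absolute value has mean $o(\mathbb Ew^2)$.

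If $s\to\infty$, Propositions 2.8 and 2.9 now give (2.19). If $s$ is fixed, Proposition 2.7 lets us compute the limit of $\mathbb Ef_\theta(0)$ with $\psi$ uniform and independent of $R$. Given $R$, the density of $R\sin\psi$ at zero is $1/(\pi R)$. So $\pi\mathbb Ef_\theta(0)\to\varepsilon^2\bar R_s$, and (2.19) follows again.

*Step 2: the rate in a weighted norm.* Let $B$ be a diagonal matrix on $e_1^\perp$ with entries of order $1/\lambda_n$. Implied constants may now depend on these bounds and on $\lambda_2/\lambda_n$. As before, $\gamma=-\mathbb E\log(1+Z)$, where now
$$Z=\frac{\langle B\tilde r',\tilde r'\rangle}{\langle B\tilde r,\tilde r\rangle}-1=\frac{-2h\langle Bz,Y\rangle+h^2\langle BY,Y\rangle}{\langle Bz,z\rangle}.$$
Let $Z_0$ be the last expression with $h$ replaced by $G_z/Q$. Redefine $\eta=\langle B\Lambda z,\xi\rangle$, which is centered normal with bounded variance. Then
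$$|Z_0|\lesssim\lambda_n\frac{R^2+\eta^2}Q,\qquad|Z-Z_0|\lesssim\lambda_n\Big(\frac{t(R+|\eta|)}{\sqrt Q}+\frac{t^2\kappa}Q\Big).$$
Since $1+Z\gtrsim1/U$,
$$|\log(1+Z)-Z_0|\lesssim U\big(|Z-Z_0|+Z_0^2\big).$$
The right side has mean $o(\lambda_nJ)$, by the following three estimates.

- By (2.5), $\mathbb E[Ut^2\kappa/Q]\lesssim\sqrt\tau J$.
- By Proposition 2.6, both $\mathbb E[Ut^2;|G_1|\le\tau^{1/4}]$ and $\mathbb E[U(R^2+\eta^2)/Q;|G_1|>\tau^{1/4}]$ are $O(\tau^{1/4}J)$. Without the restrictions, both are $O(J)$. Cauchy–Schwarz on each of the two events gives $\mathbb E[Ut(R+|\eta|)/\sqrt Q]\lesssim\tau^{1/8}J$.
- Bounding one factor $1/Q$ by $1/\kappa$ gives $\mathbb E[UZ_0^2]\lesssim\lambda_nJ\cdot\lambda_n/(\tau\varepsilon^2)\lesssim\lambda_nJL/n$.

Given $u,M,g$, the ratios $\kappa/\tau$ and $\langle BY,Y\rangle/\operatorname{tr}(B\Lambda^2)$ differ from $1$ by $O(n^{-1/2}+R^2/n)=o(1)V^2$ in $L^{20}$. In $\mathbb EZ_0$ we may therefore replace $Q$ by $Q_0$, and $\langle BY,Y\rangle$ by $\operatorname{tr}(B\Lambda^2)$, at a cost of $o(\lambda_nJ)$. After this replacement, the term containing $\eta$ has mean zero. Using (2.19) to replace $j_2$ by $j_1$, we obtain
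$$\gamma=\mathbb E\Big[j_1(u)\,\frac{2\langle B\Lambda z,z\rangle-\operatorname{tr}(B\Lambda^2)/(2\tau)}{\langle Bz,z\rangle}\Big]+o(\lambda_nJ).\tag{2.20}$$

*Step 3: the choice of weights.* Fix $\nu\in(0,1)$ and put $\lambda_\pm=\lambda_*\pm\nu\lambda_n$.

First take $B_j=1/(2\lambda_j-\lambda_-)$. Then $2B\Lambda=I+\lambda_-B$, and $\operatorname{tr}(B\Lambda^2)\le2\tau$ by (2.2). So the fraction in (2.20) is at least $\lambda_-$ for every $z$.

Next take $B_j=1/\max(2\lambda_j-\lambda_+,\,\delta\lambda_n)$, with a small constant $\delta\le\nu/2$. Then $2B\Lambda\preceq I+\lambda_+B$. We claim that $\operatorname{tr}(B\Lambda^2)\ge2\tau$. If $\lambda_*\le(2-\nu/2)\lambda_n$, then $B_j\ge1/(2\lambda_j-\lambda_*)$, and (2.2) applies. Otherwise $B_j=1/(\delta\lambda_n)$ whenever $\lambda_j\le(1+\nu/4)\lambda_n$. Such indices form a proportion bounded away from zero, so the claim holds for small $\delta$. With these weights, the fraction in (2.20) is at most $\lambda_+$.

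Since $\nu$ is arbitrary, $\gamma\sim\lambda_*\mathbb Ej_1$, and (2.19) completes the proof. ∎

## 3. Results for the coherent model

We now apply the theorems to the coherent test matrices of [12]. We use one standard fact [13]. If an $N\times n$ matrix with $N\ge2n$ has i.i.d. bounded, centered, nonconstant entries, then with probability at least $1-Ce^{-cN}$ all its singular values lie in $[c\sqrt N,C\sqrt N]$. The constants depend only on the law of the entries.

**Corollary 3.1.** *Let $A$ have i.i.d. bounded entries with nonzero mean and positive variance, for example $\mathrm{Unif}[0.8,1]$. Let $m\ge4n$ and $n\ge n_0$. With probability at least $1-Ce^{-cm}$, simultaneously for all $3\le s\le e^{cn}$,*
$$\gamma(A,s)\asymp\frac1n\cdot\frac{\sqrt{\log s}}{\log\log s}.$$
*All constants depend only on the law of the entries.*

*Proof.* The matrix $A$ is the sum of a centered matrix and a rank-one matrix with norm of order $\sqrt{mn}$. Hence $\lambda_1\asymp mn$ and $\lambda_2\lesssim m$. The differences of disjoint pairs of rows, divided by $\sqrt2$, form a centered i.i.d. matrix $A_0$ with $\lfloor m/2\rfloor\ge2n$ rows, and $\|A_0x\|\le\|Ax\|$ for all $x$. Hence $\lambda_n\gtrsim m$. So $\tau\asymp1$ and $d\asymp n$, and Theorem 2.1 applies. ∎

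For comparison, the Strohmer–Vershynin bound on this model has order $1/n$. By Remark 2.2, no worst-case one-step bound for GSM has a larger order.

For $\mathrm{Unif}[0.8,1]$ entries, $\tau$ is close to the ratio of the variance to the squared mean, which is $1/243$. This motivates the limit in Theorem 2.4. If also $\lambda_2/\lambda_n\to1$, then $\lambda_*\sim\frac32\lambda_n$ and $\lambda_n/\lambda_1\sim\tau/n$, so the theorem reads
$$\gamma(A,s)\sim\frac{3}{2}\cdot\frac{\sqrt\tau}{n}\cdot\frac{\bar R_s}{1+\frac\tau2\log L}.$$
The Strohmer–Vershynin bound in the same limit is $\tau/n$. The formula separates two effects. Gaussian mixing of the rows replaces $\tau$ by $\sqrt\tau$ already at $s=1$. Greedy selection adds the factor $\bar R_s/\bar R_1$, as long as $\tau\log L$ is small.

## 4. Conclusions

We determined the order of the almost sure rate of GSM on coherent matrices, and its sharp constant in the strongly coherent limit. On the model of [12], the sketch size is worth a factor $\sqrt{\log s}/\log\log s$. This gain comes from the stationary motion of the residual and cannot be seen in a worst-case single step.

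The results are asymptotic in the number of iterations. We have not estimated the length of the initial phase, and we report no numerical experiments. It remains open whether $\lambda_2$ can be replaced by $\lambda_n$ in the upper bound of Theorem 2.1, and whether the sparse Gaussian sketches of [12] obey the same law.
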